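# A NOTE ON THE EXACT CONDITION FOR CONSISTENT ESTIMATION OF A MIXING DISTRIBUTION FUNCTION IN A DOMINATED FAMILY

Claude

*Autonomous unpublished manuscript*

## Summary

Henna [6] proved that the estimator of Choi and Bulgren [2] is strongly consistent for a mixing distribution function (mixing d.f.) when the parameter set is compact and the family is identifiable and continuous in each variable. For measurable dominated families, we will remove compactness and both continuity assumptions. We will give a necessary and sufficient condition for the existence of an estimator which is consistent for every mixing d.f. Whenever one exists, a penalized Choi–Bulgren estimator, applied to a fixed transform of the observations, is strongly consistent.

For identifiable families on a locally compact set which are continuous in the parameter in the sup norm, dominated or not, we will give explicit penalties and conditions under which they work. Henna's theorem is a special case. Finally, on every non-compact Borel parameter set, we will construct a family which satisfies all of Henna's other assumptions and admits no consistent estimator at all.

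## 1. Construction of a penalized estimator $\hat G_n$ and exact condition for consistency

Let $\Theta$ be a non-empty Borel subset of the real line, and let $\{F_\theta:\theta\in\Theta\}$ be known d.f.'s with $F_\theta(x)$ Borel measurable in $\theta$. We identify a d.f. with its measure and write $\mathcal G$ for the set of all probability measures on $\Theta$. For a finite signed measure $\sigma$ on $\Theta$, put

$$P_\sigma(x)=\int_\Theta F_\theta(x)\,d\sigma(\theta).\tag{1}$$

The family is *identifiable* if $G\mapsto P_G$ is one-to-one on $\mathcal G$, or equivalently if $P_\sigma=0$ implies $\sigma=0$. We observe independent $X_1,\dots,X_n$ with d.f. $P_G$, where $G\in\mathcal G$ is unknown. Their empirical d.f. is $F_n$ and their order statistics are $X_{(i)}$.

Let $\|\cdot\|_\infty$ be the sup norm and $\|\cdot\|_1$ the total variation norm. Put

$$\rho(G,H)=\|P_G-P_H\|_\infty,\qquad d(G,H)=\sup_\varphi\Big|\int\varphi\,d(G-H)\Big|,$$

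where $\varphi$ runs over the 1-Lipschitz functions with $|\varphi|\le1$. We write $H_k\to G$ if $d(H_k,G)\to0$. This is convergence at every continuity point of $G$, and within $\mathcal G$ it is weak convergence on the space $\Theta$. An estimator $T_n$ is a measurable function of the sample whose values are d.f.'s. It is *consistent* if $E_G\,d(T_n,G)\to0$ for every $G\in\mathcal G$.

We will use the criterion

$$S_n(H)=\frac1n\sum_{i=1}^n\operatorname{dist}\Big(\frac in,\ \big[P_H(X_{(i)}-),\,P_H(X_{(i)})\big]\Big)^2,\tag{2}$$

which is that of [2] when each $F_\theta$ is continuous. A *penalty* is a bounded function $J$ on $\mathcal G$ which depends neither on $n$ nor on the sample. Let $\hat G_n$ be any element of $\mathcal G$ such that

$$S_n(\hat G_n)+n^{-1/2}J(\hat G_n)\le\inf_{H\in\mathcal G}\{S_n(H)+n^{-1/2}J(H)\}+n^{-3/4}.\tag{3}$$

We call $\hat G_n$ *strongly consistent* if, for every $G\in\mathcal G$, with probability one all sequences satisfying (3) converge to $G$.

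For continuous $F_\theta$, the $n$-point minimizer of [2] and [6] satisfies (3) with $J=0$. Indeed, replacing $H$ by the empirical d.f. of $n$ independent draws from $H$ increases $S_n$ by at most $1/(4n)$ on average.

Under the assumptions of each theorem below, $\mathcal G$ is separable for $\rho$, and $\hat G_n$ can be chosen measurably. To see this, take $H_1,H_2,\dots$ such that the pairs $(P_{H_i},J(H_i))$ are dense among all such pairs. Since $|S_n(H)-S_n(H')|\le2\rho(H,H')$, we may use the first $H_i$ satisfying (3).

The classical consistency theorems either take $\Theta$ compact, as in [6], or restrict the family at the boundary of $\Theta$. See Robbins [17] and Deely and Kruse [3] for minimum distance estimators, and Kiefer and Wolfowitz [8], Pfanzagl [15] and Chen [1] for maximum likelihood. The purpose of these restrictions is to make convergence of the mixtures force convergence of the mixing d.f.'s. The inverse bounds surveyed in [13] quantify that implication. We will not assume it.

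Le Cam and Schwartz [9] characterized estimability in general models by means of tests of all sample sizes; see also Dembo and Peres [4]. Our use of countable closed covers and Baire category comes from this line of work. Our penalties are modelled on the Kadec norms used to regularize linear operator equations [14]. The additional step is Lemma 4, which uses the convexity of the mixture model to reduce the problem to distances between laws of a single observation.

We begin with two lemmas valid for every family. The first replaces Lemmas 1 and 2 of [6].

**Lemma 1.** *For every sample and every $H\in\mathcal G$,*

$$S_n(H)^{1/2}\le\|P_H-F_n\|_\infty\le\{3S_n(H)\}^{1/3}+1/n.$$

**Proof.** The first inequality holds because $F_n(X_{(i)}-)\le i/n\le F_n(X_{(i)})$. For the second, fix $x$ and write $F_n(x)=m/n$ and $P_H(x)=a$. For $i\le m$ we have $P_H(X_{(i)})\le a$, so

$$S_n(H)\ge\frac1n\sum_{i\le m}\Big(\frac in-a\Big)_+^2\ge\frac13\Big(\frac mn-a\Big)_+^3.$$

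For $i>m$ we have $P_H(X_{(i)}-)\ge a$, so

$$S_n(H)\ge\frac1n\sum_{i>m}\Big(a-\frac in\Big)_+^2\ge\frac13\Big(a-\frac{m+1}n\Big)_+^3.\qquad\square$$

**Lemma 2.** *With probability one, every sequence satisfying (3) has*

$$\rho(\hat G_n,G)\to0,\qquad\limsup_nJ(\hat G_n)\le J(G).$$

*If $J=\sum_j2^{-j}J_j$, where each $J_j:\mathcal G\to[0,2]$ is lower semicontinuous for $\rho$, then also $J_j(\hat G_n)\to J_j(G)$ for every $j$.*

**Proof.** We have $\Pr(\|F_n-P_G\|_\infty>t)\le2e^{-2nt^2}$ by [10]. By the Borel–Cantelli lemma, with probability one,

$$\|F_n-P_G\|_\infty^2\le n^{-1}\log n\quad\text{for all large }n.\tag{4}$$

Lemma 1 and (3) then give

$$S_n(\hat G_n)+n^{-1/2}J(\hat G_n)\le n^{-1/2}J(G)+o(n^{-1/2}).$$

Hence $\limsup J(\hat G_n)\le J(G)$ and $S_n(\hat G_n)\to0$. By Lemma 1, $\rho(\hat G_n,G)\to0$.

For the last assertion, $\liminf J_i(\hat G_n)\ge J_i(G)$ for every $i$. Applying Fatou's lemma to the sum over $i\ne j$ and subtracting, we get $\limsup J_j(\hat G_n)\le J_j(G)$. $\square$

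We will use the following theorem of Ranga Rao [16]. On a separable metric space, weak convergence of finite measures implies uniform convergence of the integrals over any uniformly bounded equicontinuous class. Thus, if $\theta\mapsto F_\theta$ is continuous for $\|\cdot\|_p$, where $p=1$ or $\infty$, then

$$\nu_k\to\nu\text{ weakly}\quad\Longrightarrow\quad\|P_{\nu_k}-P_\nu\|_p\to0.\tag{5}$$

In the rest of this section the family is *dominated*: all $F_\theta$ have densities with respect to one $\sigma$-finite measure $\mu$. Then $\theta\mapsto F_\theta$ is a weakly measurable, hence Borel, map into the separable space $L^1(\mu)$.

A Borel map from a Borel set into a separable metric space is continuous for some finer Polish topology with the same Borel sets ([7], Theorems 13.1 and 13.11). Fix any such topology on $\Theta$ for our map. The usual topology will do if $\Theta$ is locally compact and $F_\theta$ is continuous in total variation.

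Define a metric $e$ on $\mathcal G$ in the same way as $d$, using a complete metric for the chosen topology. Then $(\mathcal G,e)$ is complete and separable, and $e$ is induced by a norm. Convergence in $e$ implies convergence in $d$ and, by (5), convergence of the mixtures in total variation. Let $U(G,\varepsilon)$ be the open $e$-ball about $G$.

For $A\subset\mathcal G$, put

$$[A]=\{H\in\mathcal G:\ \inf_{Q\in A}\|P_Q-P_H\|_1=0\}.$$

We say that a set $Z\subset\mathcal G$ is *stable at* $G\in Z$ if

$$\lim_{\varepsilon\downarrow0}\ \sup\{d(H,G):H\in[Z\cap U(G,\varepsilon)]\}=0.\tag{6}$$

Identifiability says exactly that every one-point set is stable.

**Lemma 3.** *Let the family be dominated and let $A_1,A_2,\dots$ be non-empty convex subsets of $\mathcal G$. There is a one-to-one Borel function $\tau$ on the line such that every $[A_j]$ is closed for $\rho$, when $\rho$ is computed from the laws of $\tau(X_1)$. If $\mu$ is Lebesgue measure or counting measure on the integers, and the densities are uniformly bounded, we may take $\tau(x)=x$.*

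**Proof.** Let $K_j$ be the closure in $L^1(\mu)$ of the densities of $P_Q$, $Q\in A_j$. If $f\notin K_j$, the Hahn–Banach theorem gives a bounded Borel function $u$ with

$$\int uf\,d\mu>\sup_{g\in K_j}\int ug\,d\mu.$$

Since $K_j$ is bounded, we may take $u$ to be a simple function. The inequality persists in a neighbourhood of $f$. By separability, countably many functions $u$ therefore suffice for all $j$ and all $f\notin K_j$.

List their level sets, together with the rational half-lines, as $D_1,D_2,\dots$, and put $\tau=\sum_i2\cdot3^{-i}1_{D_i}$. This function is one-to-one, and each $D_i$ is the inverse image of a finite union of intervals. So $\rho(H_k,H)\to0$ implies $\int u\,dP_{H_k}\to\int u\,dP_H$ for each of the chosen $u$. If all $H_k$ lie in $[A_j]$, no such $u$ separates $P_H$ from $K_j$, and hence $H\in[A_j]$.

In the bounded case, uniform convergence of the original d.f.'s already implies convergence on every Borel set. Indeed, the tails are uniformly small, and a bounded Borel set can be approximated in $\mu$-measure by finite unions of intervals. $\square$

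**Lemma 4.** *Let the family be dominated, and suppose that every non-empty $e$-closed convex subset of $\mathcal G$ is stable at some point. Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$, put $\Phi(H)=\int\varphi\,dH$, and let $\eta>0$. Then $\mathcal G$ is a countable union of sets $A$ satisfying*

$$\Phi(H)\ge\Phi(G)-2\eta\qquad\text{for all }G\in A,\ H\in[\operatorname{conv}A].\tag{7}$$

**Proof.** Call $A$ *good* if it satisfies (7). Subsets of good sets are good. We first show that every non-empty $Z\subset\mathcal G$ has a non-empty, relatively open, good subset.

Suppose that $Z$ has none, and let $W$ be its $e$-closed convex hull. Take $G\in Z$, and take $\varepsilon$ so small that $\Phi<\Phi(G)+\eta$ on $U(G,\varepsilon)$. The set $Z\cap U(G,\varepsilon)$ is not good, and its convex hull lies in $W\cap U(G,\varepsilon)$. Hence $G$ has the following property:

$$\text{for every }\varepsilon>0,\text{ some }H\in[W\cap U(G,\varepsilon)]\text{ has }\Phi(H)\le\Phi(G)-\eta.\tag{8}$$

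This property passes to finite convex combinations $G=\sum a_iG_i$. Indeed, $\Phi$ and $H\mapsto P_H$ are affine, and

$$\sum_ia_i\big(W\cap U(G_i,\varepsilon)\big)\subset W\cap U(G,\varepsilon),$$

because $e$ is induced by a norm. So (8) holds on $\operatorname{conv}Z$.

Now let $G\in W$ and $\varepsilon>0$. Choose $G'\in\operatorname{conv}Z$ with $e(G,G')<\varepsilon/2$ and $\Phi(G')<\Phi(G)+\eta/2$. By (8) at $G'$, there is $H\in[W\cap U(G,\varepsilon)]$ with

$$d(H,G)\ge\Phi(G)-\Phi(H)\ge\eta/2.$$

Thus $W$ is stable at no point, contrary to the assumption.

Next, fix a countable base of $(\mathcal G,e)$. Let $O$ be the union of those basic sets which can be covered by countably many good sets. Then $O$ can be so covered. If $Z=\mathcal G\setminus O$ were non-empty, some basic set $U$ would meet $Z$ in a non-empty good set. Since $U\subset O\cup(U\cap Z)$, the definition of $O$ would give $U\subset O$, a contradiction. Hence $O=\mathcal G$. $\square$

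**Theorem 1.** *For any measurable dominated family on any Borel set $\Theta$, the following are equivalent.*

1. *There is a consistent estimator of $G$.*
2. *Every non-empty $e$-closed convex subset of $\mathcal G$ is stable at one of its points.*
3. *There are a one-to-one Borel function $\tau$ and a penalty $J:\mathcal G\to[0,1]$ such that $\hat G_n$, computed from $\tau(X_1),\dots,\tau(X_n)$ and the transformed family, is strongly consistent.*

*For uniformly bounded Lebesgue densities, and for families on the integers, we may take $\tau(x)=x$.*

**Proof.** *1 implies 2.* Let $T_n$ be consistent and put $r_n(G)=E_G\,d(T_n,G)$. Each $r_n$ is $e$-continuous, since

$$|r_n(G)-r_n(H)|\le d(G,H)+2n\|P_G-P_H\|_1.$$

Let $Z$ be non-empty and $e$-closed. For each $m$, the closed sets

$$Z_{m,N}=\{Q\in Z:\ r_n(Q)\le1/m\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$

cover $Z$. By Baire's theorem, the union of their relative interiors is dense and open in $Z$. By the same theorem, some $G$ belongs to this union for every $m$.

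Given $m$, there are therefore $N$ and $\varepsilon$ such that

$$E_Q\,d(T_n,G)\le2/m\qquad(n\ge N,\ Q\in Z\cap U(G,\varepsilon)).$$

For fixed $n$, the left side is continuous in $P_Q$ for total variation. So the inequality extends to every $H\in[Z\cap U(G,\varepsilon)]$. Letting $n\to\infty$ and using consistency at $H$, we get $d(H,G)\le2/m$. This proves (6).

*2 implies 3.* Let $\mathcal D$ consist of the compactly supported, piecewise linear functions with rational vertices which are 1-Lipschitz and bounded by 1. Apply Lemma 4 to every $\varphi\in\mathcal D$ and every rational $\eta>0$. List all the resulting sets $[\operatorname{conv}A]$ as $C_1,C_2,\dots$. By Lemma 3, choose $\tau$ so that they are all closed for $\rho$, and put

$$J(H)=\sum_j2^{-j}\,1\{H\notin C_j\}.$$

Each indicator is lower semicontinuous. By Lemma 2, with probability one, every $C_j$ containing $G$ contains $\hat G_n$ for all large $n$. By (7),

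$$\liminf_n\int\varphi\,d\hat G_n\ge\int\varphi\,dG\qquad(\varphi\in\mathcal D).$$

Since $\mathcal D=-\mathcal D$, these integrals converge. As $G$ is a probability measure, $\hat G_n\to G$.

*3 implies 1.* Take the measurable choice of $\hat G_n$ described above. $\square$

## 2. Consistency of $\hat G_n$ for families continuous in $\theta$

The penalty in Theorem 1 is not obtained constructively. Under continuity in $\theta$, both the penalty and the condition can be written down. For $p=1$ or $\infty$, consider the assumption

**(A$_p$)** $\Theta$ is locally compact, the family is identifiable, and $\theta\mapsto F_\theta$ is continuous for $\|\cdot\|_p$.

By Pólya's theorem, the assumptions of [6] imply (A$_\infty$). Assumption (A$_\infty$) requires neither domination nor continuity in $x$. Assumption (A$_1$) implies domination, since $\Theta$ is separable.

Tightness and vague convergence will refer to compact subsets of $\Theta$. A sequence $Q_k\in\mathcal G$ *escapes* if $Q_k(K)\to0$ for every compact $K\subset\Theta$. Let $B_p$ be the set of finite signed measures $\sigma$ on $\Theta$ such that

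$$\|P_{Q_k}-P_\sigma\|_p\to0\quad\text{for some escaping sequence }Q_k.$$

These are the signed measures which escaping mass can imitate. Each has total mass one, and $B_p$ is empty if $\Theta$ is compact. Writing $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition, we introduce the condition

**(C$_p$)** If $\sigma_k\in B_p$, $\|\sigma_k\|_1\to\infty$ and $\sigma_k^-/\|\sigma_k\|_1$ is tight, then $\sigma_k^+/\|\sigma_k\|_1$ is tight.

It holds, for instance, whenever $B_p$ is bounded in total variation.

Fix continuous functions $\psi_m$ with compact support in $\Theta$ and $0\le\psi_m\uparrow1$, such that each compact set lies in $\{\psi_m=1\}$ for large $m$.

**Lemma 5.** *Assume (A$_p$). Let $Q_k,H\in\mathcal G$, and suppose that $\|P_{Q_k}-P_H\|_p\to0$ and $Q_k\to\nu$ vaguely. Put $t=1-\nu(\Theta)$. If $t=0$, then $H=\nu$. If $t>0$, then $H=\nu+t\sigma$ with $\sigma\in B_p$.*

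**Proof.** Let $m(k)\to\infty$ so slowly that the mass of $\nu_k=\psi_{m(k)}Q_k$ tends to $\nu(\Theta)$. Then $\nu_k\to\nu$ weakly, so (5) applies. If $t=0$, we get $P_H=P_\nu$, and $H=\nu$ by identifiability. If $t>0$, the probability measures $(Q_k-\nu_k)/(1-\nu_k(\Theta))$ escape, and their mixtures converge to $P_{(H-\nu)/t}$. $\square$

**Lemma 6.** *Assume (A$_p$) and (C$_p$). Let $G,H_k\in\mathcal G$ and $\varepsilon_k\to0$. If $P_{H_k}$ lies in the $\|\cdot\|_p$-closure of $\{P_Q:d(Q,G)<\varepsilon_k\}$ for each $k$, then $H_k\to G$.*

**Proof.** By (5), $\|P_{H_k}-P_G\|_p\to0$. By (5) and identifiability, it is enough to show that every subsequence of $(H_k)$ has a tight subsequence.

By Lemma 5, $H_k=\nu_k+t_k\sigma_k$, where $\nu_k$ is a vague limit of measures within $d$-distance $\varepsilon_k$ of $G$. The last term is absent if $t_k=0$. It follows that $\nu_k\to G$ vaguely. Since $G$ has mass one, $(\nu_k)$ is tight and $t_k\to0$.

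Put $c_k=\|H_k-\nu_k\|_1\le2$. Along a subsequence with $c_k\to0$, the $H_k$ are tight. Along a subsequence with $c_k\ge c>0$, we have

$$\|\sigma_k\|_1=\frac{c_k}{t_k}\to\infty,\qquad\frac{\sigma_k^-}{\|\sigma_k\|_1}=\frac{(H_k-\nu_k)^-}{c_k}\le\frac{\nu_k}c.$$

By (C$_p$), the measures $\sigma_k^+/\|\sigma_k\|_1$ are tight. So are the $H_k$, because $H_k\le\nu_k+2\sigma_k^+/\|\sigma_k\|_1$. $\square$

**Theorem 2.** *Assume (A$_\infty$), and compute $\hat G_n$ from the untransformed sample.*

(a) *With $J=0$, $\hat G_n$ is strongly consistent if and only if $B_\infty$ is empty.*

(b) *Let $\psi$ be continuous and vanish at infinity on $\Theta$, with $\int\psi\,d\sigma>0$ for all $\sigma\in B_\infty$. Then $\hat G_n$ is strongly consistent with the linear penalty $J(H)=-\int\psi\,dH$.*

(c) *Let $G_1,G_2,\dots$ be $d$-dense in $\mathcal G$. If (C$_\infty$) holds, then $\hat G_n$ is strongly consistent with the convex penalty*

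$$J=\sum_j2^{-j}J_j,\qquad J_j(H)=\lim_{\delta\downarrow0}\ \inf\{d(Q,G_j):Q\in\mathcal G,\ \rho(Q,H)<\delta\}.$$

The theorem of [6] is contained in the compact case of (a). The necessity in (a) concerns all solutions of (3), not only exact minimizers.

**Proof.** We begin with (b). On the event of Lemma 2, let $\nu$ be a vague limit point of $(\hat G_n)$. Then $\int\psi\,d\nu\ge\int\psi\,dG$. If $\nu\ne G$, Lemma 5 gives $G=\nu+t\sigma$ with $t>0$ and $\sigma\in B_\infty$. This yields $\int\psi\,dG>\int\psi\,d\nu$, a contradiction. Hence $\hat G_n\to G$.

The sufficiency in (a) is the case $\psi=0$. For the necessity, take $\sigma\in B_\infty$ with its escaping sequence $Q_k$, and put

$$G=\frac{\sigma^+}{\|\sigma^+\|_1},\qquad H_k=\frac{\sigma^-+Q_k}{\|\sigma^+\|_1}.$$

These are probability measures, $\rho(H_k,G)\to0$, and no subsequence of $(H_k)$ is tight. Choose $k(n)\to\infty$ with $\rho(H_{k(n)},G)\le1/n$. By (4) and Lemma 1, with probability one $S_n(H_{k(n)})\le n^{-3/4}$ for large $n$. So $H_{k(n)}$ satisfies (3) for large $n$ and does not converge to $G$.

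In (c), $J_j$ is the $\rho$-lower semicontinuous envelope of the convex function $d(\cdot,G_j)$. It is therefore convex and at most $d(\cdot,G_j)$. Given $\varepsilon>0$, choose $j$ with $d(G,G_j)<\varepsilon$. On the event of Lemma 2, $J_j(\hat G_n)<\varepsilon$ for large $n$. Then $P_{\hat G_n}$ lies in the uniform closure of $\{P_Q:d(Q,G)<2\varepsilon\}$. Since $\varepsilon$ is arbitrary, Lemma 6 gives $\hat G_n\to G$. $\square$

Theorem 2 of Robbins [17] assumes that $F_\theta(x)$ has limits at the ends of the parameter interval and that these limits are not d.f.'s. With a linear penalty, the second assumption is unnecessary.

**Corollary.** *Let $\Theta$ be an interval and assume (A$_\infty$). Suppose that, for every $x$, $F_\theta(x)$ has a limit at each end of $\Theta$. Then, for all sufficiently large $m$, $\hat G_n$ is strongly consistent with $J(H)=-\int\psi_m\,dH$.*

**Proof.** Let $L_0,L_1$ be the two limit functions. If $\sigma\in B_\infty$, then $P_\sigma=(1-a)L_0+aL_1$ for some $a\in[0,1]$. By linearity, this equation has a solution $\sigma$ of mass one for no $a$, for one $a$, or for all $a$. By identifiability, the solution is unique and affine in $a$. So $B_\infty$ is empty or lies in a segment whose ends $\sigma_0,\sigma_1$ have mass one. Since $\int\psi_m\,d\sigma_i\to1$, Theorem 2(b) applies. $\square$

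For example, take $\Theta=[0,2\pi)$ and densities proportional to $e^{\cos(x-\theta)}$ on $[0,2\pi)$. The family is identifiable because no Fourier coefficient of $e^{\cos x}$ vanishes. Here $B_\infty$ consists of the point mass $\delta_0$, so $J=0$ fails while the penalty of the Corollary succeeds.

We next show that (C$_1$) is itself an exact condition. Call $T_n$ *locally uniformly consistent* if $E_{Q_n}d(T_n,G)\to0$ whenever $Q_n\to G$ in $\mathcal G$.

**Theorem 3.** *Assume (A$_1$). A locally uniformly consistent estimator exists if and only if (C$_1$) holds. If every point of $\Theta$ is isolated, then (C$_1$) is also necessary and sufficient for the existence of a consistent estimator.*

**Proof.** Assume (C$_1$). By Lemma 6 and separability, for each $i$ we can cover $\mathcal G$ by open $d$-balls $U_{i1},U_{i2},\dots$ such that each $[U_{ij}]$ has $d$-diameter at most $2^{-i}$. Transform the sample by Lemma 3 so that all $[U_{ij}]$ are closed for $\rho$. Let $T_n^i$ be the centre of the first $U_{ij}$ on which $\inf S_n\le n^{-1/2}$, or of $U_{i1}$ if there is none.

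Let the sample come from $P_{Q_n}$, where $Q_n\to G$. Fix $i$, and fix $j_0$ with $G\in U_{ij_0}$. Then $Q_n\in U_{ij_0}$ for large $n$, and $S_n(Q_n)=O_P(1/n)$. So the selected index is at most $j_0$ with probability tending to one.

If $G\notin[U_{ij}]$, then $G$ has positive $\rho$-distance from $U_{ij}$. By Lemma 1 and (5), the probability of selecting this $j$ tends to zero. Hence

$$\Pr\{d(T_n^i,G)\le2^{-i}\}\to1.$$

Let $I$ be the largest $i\le n$ such that $d(T_n^l,T_n^{l+1})\le2^{1-l}$ for all $l<i$, and put $T_n=T_n^I$. For each fixed $i$, with probability tending to one, $I\ge i$ and $d(T_n,G)\le5\cdot2^{-i}$. Thus $T_n$ is locally uniformly consistent.

Conversely, let $(\sigma_k)$ violate (C$_1$). Put

$$s_k=\|\sigma_k^-\|_1,\qquad G_k=\frac{\sigma_k^-}{s_k},\qquad H_k=\frac{\sigma_k^+}{1+s_k}=\frac{s_kG_k+\sigma_k}{1+s_k}.$$

Then $s_k\to\infty$, $(G_k)$ is tight and $(H_k)$ is not. Passing to a subsequence, we may assume that $G_k\to G\in\mathcal G$ and $d(H_k,G)\ge c>0$. Since $\sigma_k\in B_1$, we have $H_k\in[A_k]$, where

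$$A_k=\{(s_kG_k+Q)/(1+s_k):Q\in\mathcal G\}.$$

Suppose that $T_n$ is locally uniformly consistent. Then there are $N$ and a neighbourhood $U$ of $G$ with $E_Q\,d(T_n,G)\le c/2$ for $n\ge N$ and $Q\in U$. This inequality extends to $[U]$. For large $k$ we have $A_k\subset U$, so $H_k\in[U]$. Consistency at $H_k$ now gives $d(H_k,G)\le c/2$, a contradiction.

Finally, suppose in addition that every point of $\Theta$ is isolated. Convergence in $\mathcal G$ is then convergence in total variation, so

$$a_k=\|(G_k-G)^+\|_1+1/s_k\to0.$$

We show that the closed convex set $Z=\{Q\in\mathcal G:Q\ge G/2\}$ is stable at no point. Let $Q=(G+R)/2$ with $R\in\mathcal G$. For large $k$ and a signed measure $\xi$ of mass one, put

$$\Lambda_k(\xi)=\tfrac12\{G+(G_k-G)^++\xi/s_k+(1-a_k)R\}.$$

If $\xi\in\mathcal G$, then $\Lambda_k(\xi)\in Z$ and $\|\Lambda_k(\xi)-Q\|_1\le a_k$. Also $\Lambda_k(\sigma_k)$ is a probability measure, because $G+(G_k-G)^+\ge\sigma_k^-/s_k$. Since $\sigma_k\in B_1$, it follows that $\Lambda_k(\sigma_k)\in[Z\cap U(Q,2a_k)]$. On the other hand,

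$$\|\Lambda_k(\sigma_k)-Q\|_1\ge\frac{\|\sigma_k\|_1}{2s_k}-a_k\ge1-a_k.$$

So (6) fails at $Q$. By Theorem 1, there is no consistent estimator. $\square$

## 3. Construction of identifiable families without a consistent estimator

We will now show that compactness cannot simply be dropped from the theorem of [6], whatever estimator is used. The relation between identifiability and estimability of a mixing *density* is studied in [5] and [12]. Here even convergence at continuity points is impossible. The construction uses an iterated limit, in the manner of Mazurkiewicz [11].

**Theorem 4.** *For a non-empty Borel set $\Theta$, the following are equivalent.*

1. *$\Theta$ is compact.*
2. *Every identifiable family on $\Theta$ with $F_\theta(x)$ continuous in each variable admits a consistent estimator.*

*When $\Theta$ is the whole line, there is an identifiable family with no consistent estimator for which $F_\theta(x)$ is Lipschitz and real analytic in $(x,\theta)$.*

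**Proof.** Theorem 2(a) shows that 1 implies 2. Suppose that $\Theta$ is not compact. It contains a countably infinite set $V$ with no accumulation point in $\Theta$. Label the points of $V$ as $o$, $v_j$ and $v_{jl}$, where $j,l\ge2$, and put

$$M_o=\delta_o,\qquad M_{v_j}=\Big(1-\frac1j\Big)\delta_o+\frac1j\delta_{v_j},\qquad M_{v_{jl}}=\Big(1-\frac1l\Big)\delta_{v_j}+\frac1l\delta_{v_{jl}}.\tag{9}$$

Choose continuous functions $\chi_v\ge0$ on $\Theta$ with $\chi_v(v)=1$, such that $\chi=\sum_{v\in V}\chi_v$ converges locally uniformly, equals 1 on $V$, and is less than 1 elsewhere. Tent functions with disjoint supports and widths tending to zero will do. Extend (9) to $\Theta$, and define the family, by

$$M_\theta=\sum_{v\in V}\chi_v(\theta)M_v+\{1-\chi(\theta)\}\delta_\theta,\qquad F_\theta=N(0,1)*M_\theta.$$

Then $F_\theta(x)$ is continuous in each variable.

To prove identifiability, let $P_\sigma=0$. The normal characteristic function has no zero, so $M_\sigma=\int M_\theta\,d\sigma(\theta)$ vanishes. Outside $V$ this measure equals $(1-\chi)\sigma$, so $\sigma$ is concentrated on $V$. The mass of $M_\sigma$ at $v_{jl}$ now gives $\sigma\{v_{jl}\}=0$. The masses at the $v_j$, and then at $o$, give $\sigma=0$.

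Consider the subfamily with parameter set $V$, all of whose points are isolated. For fixed $j$ and $l\to\infty$, the sequence $\delta_{v_{jl}}$ escapes, and in total variation

$$M_{v_{jl}}\to\delta_{v_j}=jM_{v_j}-(j-1)M_o.$$

So $\sigma_j=j\delta_{v_j}-(j-1)\delta_o$ belongs to $B_1$, and $\|\sigma_j\|_1=2j-1$. The negative parts stay at $o$ while the positive parts escape, so (C$_1$) fails. By Theorem 3, no estimator is consistent even for all $G$ concentrated on $V$.

On the whole line, let $V$ be the set of integers and take

$$\chi_v(\theta)=\cos^2(\pi\theta)\Big\{\frac{\sin\pi(\theta-v)}{\pi(\theta-v)}\Big\}^2,$$

so that $\chi(\theta)=\cos^2(\pi\theta)$. The sum $\sum_v|\chi_v'(\theta)|$ is bounded, so $F_\theta(x)$ is Lipschitz. The series $\sum_v|\chi_v|$ converges locally uniformly in the complex plane, and the normal d.f. is entire and bounded on horizontal strips. Hence $F_\theta(x)$ is analytic in $(x,\theta)$. $\square$

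**Remark.** The last assertion of Theorem 3 can fail when $\Theta$ has a single non-isolated point, so condition 2 of Theorem 1 cannot in general be replaced by (C$_1$).

Let $\Theta$ consist of $0$, the points $-1/j$ for $j\ge2$, and the positive integers, the latter labelled as $v_j$ and $v_{jl}$. Put $M_\theta=\delta_\theta$ for $\theta\le0$. Define $M_{v_j}$ and $M_{v_{jl}}$ by (9), with $-1/j$ in place of $o$, and let $F_\theta=N(0,1)*M_\theta$. As above, (A$_1$) holds, and the measures $j\delta_{v_j}-(j-1)\delta_{-1/j}$ violate (C$_1$).

Nevertheless, a consistent estimator exists. By characteristic functions, convergence in $\rho$ implies weak convergence of $M_H$. So $M_H\{\theta\}$ is $\rho$-continuous in $H$ for every $\theta\ne0$, and so is $H\{v_{jl}\}=lM_H\{v_{jl}\}$. The functions

$$H\{0\}=M_H\{0\},\qquad H\{v_j\}=j\Big(M_H\{v_j\}-\sum_l(1-1/l)H\{v_{jl}\}\Big)$$

are upper semicontinuous. Apply Lemma 2 with $J_1(H)=1-H\{0\}$ and $J_j(H)=1-H\{v_j\}$ for $j\ge2$. With probability one, the masses of $\hat G_n$ at $0$, $v_j$ and $v_{jl}$ converge to those of $G$. The same holds at $-1/j$, because $H\{-1/j\}=M_H\{-1/j\}-(1-1/j)H\{v_j\}$. By Scheffé's lemma, $\hat G_n\to G$.
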